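# The Square-Root Expansion Threshold for Stable Compressive Data Gathering Over Prescribed Routes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressive data gathering, the routes decide which sensors may contribute to each measurement. Expander-based guarantees for stable recovery of signed data ask that every small set $S$ of sensors meet more than $d|S|/2$ routes, where $d$ is the number of routes through a sensor. We show that the worst-case threshold is instead $d^{1/2}|S|$, up to lower-order factors in $d$, when the data are compressible in the sensor basis and routes have size polynomial in $d$. Suppose that each sensor is on at most $d$ routes and each route covers at most $D$ sensors. If every set $S$ of at most $k$ sensors meets $13\sqrt{d\ln(2dD)}\,|S|$ routes, then there are weights $\pm1$ with which basis pursuit recovers every signal to within four times its best $k$-term $\ell_1$ error. Random sampling along the routes also works, with a larger constant and the network size inside the logarithm. The exponent $1/2$ is optimal. For every $\theta<1/2$ and $\varepsilon>0$, we construct route systems with expansion $d^\theta$ on all sets of size up to $K$ on which no real weights and no decoder give stable recovery even at sparsity $K^\varepsilon$.

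**INDEX TERMS** Compressive sensing, data gathering, unbalanced expander graph, Hall's condition, null space property.

## I. INTRODUCTION

Compressive sensing based data gathering (CS-DG) saves energy by delivering a few weighted sums of the sensor readings to the sink. A reading can enter a sum only if the route that carries the sum reaches its sensor. The routes therefore prescribe a zero pattern for the sensing matrix, and only the remaining entries are free.

Xu *et al.* [1] and Zheng *et al.* [2] studied routes given by random walks. Li, Tao and Mao [3] separated routing from the choice of entries. In their scheme, walks select clusters, and random sampling then selects sensors inside the visited clusters. All three works seek a recovery guarantee by relating the final matrix to an unbalanced expander. The separation in [3] suggests a question about every such scheme: *how much must the routes themselves expand so that some choice of entries gives stable recovery?*

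Suppose that each sensor is on $d$ routes and each small set $S$ meets at least $L|S|$ routes. Berinde *et al.* [4] proved that basis pursuit is stable with the adjacency matrix when $L>5d/6$. Combinatorial decoders work from $3d/4$ [5], and results for LDPC codes reach about $2d/3$ [6]. Such expansion is fragile. Two sensors of one cluster lie on the same routes, which already forces $L\le d/2$. Guruswami *et al.* [7] used weaker expanders by replacing each measurement with a whole inner code.

At the other extreme, Khajehnejad *et al.* [8] observed that Hall's condition $L\ge1$ is necessary, and that it makes small sets of columns independent under generic weights. They deduced that this minimal expansion suffices for recovering *nonnegative* signals by linear programming. To our knowledge, the requirement for stable recovery of signed signals had not been located between these extremes.

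This paper determines its exponent. The contributions are as follows.

1. We prove that expansion $13\sqrt{d\ln(2dD)}$ suffices on every bipartite graph with left degrees at most $d$ and right degrees at most $D$. The weights are signs and the decoder is basis pursuit. Sampling with probability $1/2$, as in [3], succeeds from expansion $O(\sqrt{d\log N})$, where $N$ is the number of sensors.
2. We prove that expansion $d^\theta$ does not suffice for any $\theta<1/2$, even when $N$ is polynomial in $d$. The converse covers all real weights and all decoders. It holds at a sparsity that is an arbitrarily small power of the size of the expanding sets.
3. We show that the first result applies to graphs from which no deletion of edges produces a lossless expander. It therefore cannot be obtained by first sampling such an expander from the routes.

### A. OUTLINE OF THE PAPER

Section II recalls stable recovery and expanders. Section III gives the model, the scheme and the theorems. Section IV compares them with earlier guarantees, and Section V concludes. The proofs are in Appendices A and B.

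### B. NOTATION

Vectors and matrices are in boldface, and $[N]=\{1,\dots,N\}$. The restriction of $\mathbf x$ to $S$ is $\mathbf x_S$. Table 1 lists the recurring symbols.

**TABLE 1.** Main notation.

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $N$ | Number of sensors | $M$ | Number of routes |
| $d$ | Bound on routes per sensor | $D$ | Bound on sensors per route |
| $\Gamma(\cdot)$ | Set of neighbors | $L$ | Expansion factor |
| $k$ | Sparsity | $\sigma_k(\mathbf x)$ | $\min_{\lvert S\rvert\le k}\lVert\mathbf x-\mathbf x_S\rVert_1$ |

## II. PRELIMINARIES

### A. CS BASICS

A matrix $\mathbf A\in\mathbb R^{M\times N}$ gives *stable recovery of order $k$ with factor $C$* if some map $\mathcal D$ satisfies

$$\|\mathcal D(\mathbf A\mathbf x)-\mathbf x\|_1\le C\sigma_k(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{1}$$

This is $\ell_1$ instance optimality [9]. No computational restriction is placed on $\mathcal D$. Given $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with $\|\mathbf e\|_1\le\eta$, *basis pursuit* returns a solution $\hat{\mathbf x}$ of the linear program

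$$\min\|\mathbf x'\|_1\quad\text{subject to}\quad\|\mathbf A\mathbf x'-\mathbf y\|_1\le\eta. \tag{2}$$

### B. EXPANDER GRAPH

*Definition:* A bipartite graph is a *$(k,L)$-expander* if $|\Gamma(S)|\ge L|S|$ for every set $S$ of at most $k$ left nodes.

A graph of left degree $d$ is called *lossless* when $L$ is close to $d$. The standard guarantee is the following.

**Theorem 1 ([4]):** Let $\mathbf A$ be the adjacency matrix of a $(2k,(1-\epsilon)d)$-expander with all left degrees equal to $d$, where $\epsilon<1/6$. Then basis pursuit with $\eta=0$ satisfies (1) with $C=(2-4\epsilon)/(1-6\epsilon)$.

## III. DESIGN

### A. NETWORK MODEL

There are $N$ sensors and $M$ routes. Each route delivers one real linear measurement. The *route graph* $G$ has the sensors on the left and the routes on the right. It joins $i$ to $r$ when the reading of $i$ is available to route $r$. In a clustered network, this means that $r$ visits the cluster of $i$.

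A matrix $\mathbf A$ is *supported on $G$* if $A_{ri}=0$ whenever $i$ and $r$ are not adjacent. We assume nothing about how the routes were generated. As in Theorem 1, sparsity refers to the standard basis.

### B. CS-DG WITH SIGNS OR RANDOM SAMPLING

Each route $r$ starts with the value zero and adds $A_{ri}x_i$ once for each $i\in\Gamma(r)$. The sink solves (2). We consider two choices of weights.

1. *Signs.* Each edge of $G$ receives a weight $\pm1$, chosen in advance from $G$ alone. If only unweighted sums are available, a route can carry the two sign classes as two sums.
2. *Random sampling.* Each edge of $G$ independently receives weight $1$ or $0$, each with probability $1/2$. This is the sampling step of [3], and it needs no coordination.

### C. CONNECTION BETWEEN EXPANSION AND STABLE RECOVERY

**Theorem 2:** Let $G$ be a $(k,L)$-expander with left degrees at most $d$ and right degrees at most $D$. Consider the guarantee that, for all $\mathbf x$ and all $\|\mathbf e\|_1\le\eta$, every solution of (2) satisfies

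$$\|\hat{\mathbf x}-\mathbf x\|_1\le4\sigma_k(\mathbf x)+16\eta/L. \tag{3}$$

1. If $L\ge13\sqrt{d\ln(2dD)}$, some choice of signs gives this guarantee.
2. If $0<\zeta<1$ and $L\ge23\sqrt{d\ln(2N/\zeta)}$, random sampling gives it with probability at least $1-\zeta$.

The usual expander argument charges the full value of every reading that collides with a larger one. With suitable signs these collisions mostly cancel, so a sensor is charged about $\sqrt d$ times its reading instead of up to $d$ times. The next theorem shows that no weights can do substantially better.

**Theorem 3:** Let $0<\theta<1$ and $0<\varepsilon<1$. There is a constant $C_0$ such that, for infinitely many $d$, there are integers $k,K$ and a $(K,d^\theta)$-expander $G$ with left degrees at most $d$ and

$$d\le k\le K^\varepsilon,\qquad M\le K^{1+\varepsilon},\qquad N\le d^{C_0},$$

which has the following properties.

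1. Suppose $\theta+\varepsilon<1/2$. For every real matrix $\mathbf A$ supported on $G$, there are a $k$-sparse $\mathbf z\ne\mathbf0$ and a vector $\mathbf z'$ with
$$\mathbf A\mathbf z'=\mathbf A\mathbf z,\qquad\|\mathbf z'\|_1\le d^{-(1/2-\theta-\varepsilon)}\|\mathbf z\|_1. \tag{4}$$
Hence basis pursuit fails on $\mathbf z$, and every decoder satisfying (1) has $C\ge d^{1/2-\theta-\varepsilon}-1$.
2. In every subgraph of $G$ in which all $N$ sensors have the same degree $\tau\ge1$, some set of $k$ sensors has at most $d^{-(1-\theta-\varepsilon)}\tau k$ neighbors.

Since $D\le N$, the two theorems identify the threshold.

**Corollary 1:** Fix $0<\theta<1$, and consider $(K,d^\theta)$-expanders with left degrees at most $d$ and right degrees at most $d^{C_0}$.

1. If $\theta>1/2$, then for every $C_0$ and all large $d$, each such graph supports stable recovery of order $K$ with factor $4$.
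2. If $\theta<1/2$, then for every $\varepsilon>0$ there are a $C_0$ and a sequence of such graphs on which the best factor of order $\lfloor K^\varepsilon\rfloor$ grows at least as a positive power of $N$.

## IV. COMPARISON WITH EXISTING RESULTS

### A. REQUIRED EXPANSION

Table 2 compares the guarantees. The earlier results concern left-regular graphs and differ in the size of the sets that must expand.

**TABLE 2.** Expansion and recovery.

| Result | Expansion factor | Weights | Conclusion |
|---|---|---|---|
| [4] | Above $5d/6$ | All ones | Stable basis pursuit |
| [5] | $3d/4$ | All ones | Combinatorial decoding |
| [6] | Above about $2d/3$ | All ones | Basis pursuit |
| [8] | $1$ | Perturbed | Nonnegative signals |
| Theorem 2 | $13\sqrt{d\ln(2dD)}$ | Signs | Stable basis pursuit |
| Theorem 3 | $d^\theta$, $\theta<1/2$ | Arbitrary | No stable decoder on some graphs |

Theorem 2 improves on the first three rows when $d$ is large compared with $\log D$. For $1/2<\theta<1$, small $\varepsilon$ and large $d$, it applies to the graphs of Theorem 3. By part 2 of that theorem, every left-regular subgraph of these graphs has expansion only a vanishing fraction of its degree. Theorem 1 applies to none of those subgraphs at sparsity $k$.

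### B. CUT CONDITIONS

View each route as a relay that hears its neighbors and sends one real number to the sink. For $\theta<1/2$, every set $S$ in the network of Theorem 3 reaches at least $d^\theta\min\{|S|,K\}$ relays. This exceeds $\min\{|S|,k\ln N\}$ by a power of $N$. By Hall's theorem, generic weights even determine every $K/2$-sparse signal exactly [8].

Nevertheless, no single-round linear scheme is stable at sparsity $k\le K^\varepsilon$. Thus cut conditions, even with polynomial slack, do not guarantee stable linear gathering in a directed network.

## V. CONCLUSION

For routes of size polynomial in $d$, the expansion that guarantees stable recovery has exponent exactly $1/2$. Above it, signs and linear programming suffice. Below it, there are route graphs on which every matrix and every decoder fail. These are worst-case graphs, and we do not claim that they arise from walks in the plane. The exact lower-order factor at the threshold remains open.

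## APPENDIX A. PROOF OF THEOREM 2

### A. REDUCTION TO A NULL SPACE INEQUALITY

It suffices to prove that

$$\|\mathbf v_S\|_1\le\tfrac14\|\mathbf v\|_1+\tfrac2L\|\mathbf A\mathbf v\|_1\qquad\text{for all }\mathbf v\text{ and all }|S|\le k. \tag{5}$$

The deduction is standard. Take $\mathbf v=\hat{\mathbf x}-\mathbf x$, and let $S$ index the $k$ largest entries of $\mathbf x$ in magnitude. Then $\|\mathbf A\mathbf v\|_1\le2\eta$. Also, $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$ gives $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\sigma_k(\mathbf x)$. Substituting (5) yields (3).

Discard empty routes and define $\Phi(\mathbf v)=\sum_r\max_{i\in\Gamma(r)}|v_i|$. For $|S|\le k$, expansion gives

$$\Phi(\mathbf v)\ge\int_0^\infty\big|\Gamma(\{i\in S:|v_i|>t\})\big|\,dt\ge L\|\mathbf v_S\|_1. \tag{6}$$

### B. SIGNS

The next lemma needs no expansion. Its use of the local lemma over connected sets follows the treatment of spectral signings by Bilu and Linial [10].

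**Lemma 1:** Put $\Delta=dD$ and $\xi=\sqrt{10d\ln(2\Delta)}$. Some signing $\mathbf A$ of $G$ satisfies $\|\mathbf A\mathbf v\|_1\ge\Phi(\mathbf v)-\xi\|\mathbf v\|_1$ for all $\mathbf v$.

*Proof:* Choose independent uniform signs. Take a set $T$ of sensors, a linear order on $T$, and $\mathbf s\in\{\pm1\}^T$. Let $i(r)$ be the first element of $T\cap\Gamma(r)$, and put

$$Z=\sum_{r\in\Gamma(T)}\ \sum_{\substack{j\in T\cap\Gamma(r)\\ j\ne i(r)}}s_{i(r)}A_{r,i(r)}\,s_jA_{rj}.$$

Conditionally on the entries $A_{r,i(r)}$, this is a sum of at most $d|T|$ independent uniform signs. Hoeffding's inequality gives $\Pr(Z<-\xi|T|)\le(2\Delta)^{-5|T|}$.

Join two sensors if they share a route. This *overlap graph* has degrees at most $\Delta-1$. The variable $Z$ depends on the order only through the acyclic orientation it induces on the overlap graph restricted to $T$. An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a sink. There are therefore at most $\Delta^{|T|}$ such orientations.

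For $T$ connected in the overlap graph, let $E_T$ be the event that $Z<-\xi|T|$ for some order and some $\mathbf s$. Then $\Pr(E_T)\le(2\Delta)^{-4|T|}$. The event depends only on the columns in $T$.

Set $p_T=(2\Delta)^{-3|T|}$. A sensor lies in at most $\Delta^{2t}$ connected sets of size $t$, since each is traced by a walk around a spanning tree. Hence $\sum_{T\ni i}p_T\le1/7$ for every $i$, and

$$p_T\prod_{T'\cap T\ne\emptyset}(1-p_{T'})\ge p_T(6/7)^{|T|}\ge\Pr(E_T).$$

This is the hypothesis of the general Lovász local lemma [11, Lemma 5.1.1]. So some signing avoids every $E_T$. Since $Z$ is additive over the components of $T$, this signing has $Z\ge-\xi|T|$ for all sets, orders and signs.

Given $\mathbf v$, order all sensors by decreasing $|v_j|$ and write $v_j=s_j|v_j|$. Put $y_r=s_{i(r)}A_{r,i(r)}$. Then

$$\|\mathbf A\mathbf v\|_1\ge\langle\mathbf y,\mathbf A\mathbf v\rangle=\Phi(\mathbf v)+\sum_j\gamma_j|v_j|,\qquad\gamma_j=\sum_{\substack{r\in\Gamma(j)\\ i(r)\ne j}}y_rs_jA_{rj}.$$

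For each initial segment $T$ of the order, $\sum_{j\in T}\gamma_j$ is the corresponding $Z$. Integrating over the level sets of $|\mathbf v|$ gives $\sum_j\gamma_j|v_j|\ge-\xi\|\mathbf v\|_1$. ∎

In part 1 we have $L\ge4\xi$. Lemma 1 and (6) then give (5).

### C. RANDOM SAMPLING

We use the standard symmetrization and contraction argument for empirical processes. Conditioning on all entries of row $r$ except $A_{ri}$ shows that $\mathbb E|(\mathbf A\mathbf v)_r|\ge|v_i|/2$ for each $i\in\Gamma(r)$. Thus $\mathbb E\|\mathbf A\mathbf v\|_1\ge\Phi(\mathbf v)/2$.

Let $\boldsymbol\epsilon$ be an independent vector of uniform signs. The contraction principle [12, Theorem 11.6] states that

$$\mathbb E\,\psi\Big(\sup_{\mathbf t}\sum_r\epsilon_r|t_r|\Big)\le\mathbb E\,\psi\Big(\sup_{\mathbf t}\sum_r\epsilon_rt_r\Big)$$

for convex nondecreasing $\psi$, where $\mathbf t$ ranges over a bounded set containing $\mathbf0$.

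Put $Y=\sup_{\|\mathbf v\|_1\le1}(\mathbb E\|\mathbf A\mathbf v\|_1-\|\mathbf A\mathbf v\|_1)$. The rows are independent. For $\mu>0$, symmetrization followed by contraction gives

$$\mathbb Ee^{\mu Y}\le\mathbb E\exp\Big(2\mu\sup_{\|\mathbf v\|_1\le1}\sum_r\epsilon_r|(\mathbf A\mathbf v)_r|\Big)\le\mathbb Ee^{2\mu\|\mathbf A^T\boldsymbol\epsilon\|_\infty}\le2Ne^{2\mu^2d}.$$

By Markov's inequality, $Y\le\sqrt{8d\ln(2N/\zeta)}\le L/8$ with probability at least $1-\zeta$. On this event, (6) gives

$$\|\mathbf A\mathbf v\|_1\ge\tfrac L2\|\mathbf v_S\|_1-\tfrac L8\|\mathbf v\|_1,$$

which is (5). This proves Theorem 2. ∎

## APPENDIX B. PROOF OF THEOREM 3

The graph has many test sets of $k$ sensors. Almost all edges of a test set end in very few routes, so their contribution can be cancelled. The remaining edges vary with the test set, so no weights can favor them for all test sets. They also lie in a few short arithmetic progressions of routes. We show that other sensors can reproduce measurements on these progressions at small $\ell_1$ cost.

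Sets that expand only through a small fraction of their edges are the idea behind the matching contractors of Assadi *et al.* [13]; see also [14]. Those graphs obstruct the deletion of edges. Here we also need expansion of *all* sets up to a much larger size, and an obstruction to arbitrary real weights.

### A. PARAMETERS

Choose an integer $m\ge10/\varepsilon$ so large that

$$\lambda=\lceil\theta m\rceil+3,\qquad h=m-2-\lambda$$

satisfy $h\ge3$. Put $g=2^h$ and $w=2^{6m^2}$. Choose an integer $\kappa$ with $\kappa^\varepsilon\ge2^{2\lambda+8}w^2$, and put $K_0=\kappa^{g\log_2w}$. These are constants.

For an integer $u$ tending to infinity, set

$$n=2^{\lambda u},\quad d=4^ug^un=2^{mu},\quad k=w^{2u},\quad K=\kappa^u,\quad b=16n(8w)^u.$$

Let $M$ be a prime between $16\cdot2^uKb^2$ and $32\cdot2^uKb^2$. For large $u$, we have $d\le k\le K^\varepsilon$ and $M\le K^{1+\varepsilon}$.

### B. A FINITE GROUP

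Take disjoint sets $T_{\alpha j}$ of $\log_2w$ generators each, for $\alpha\in\{1,2\}$ and $j\in[g]$. Let $W$ be the right-angled Coxeter group in which every generator has order two, and two generators commute exactly when they share $\alpha$ or share $j$. Write $T_\alpha=\bigcup_jT_{\alpha j}$ and define

$$F_{\alpha j}=\langle T_{\alpha j}\rangle,\quad P_\alpha=\langle T_\alpha\rangle,\quad R_{\alpha j}=\langle T_\alpha\setminus T_{\alpha j}\rangle,\quad U_j=F_{1j}F_{2j}.$$

These abelian groups have orders $w$, $w^g$, $w^{g-1}$ and $w^2$.

A generator $s$ is a *descent* of $x$ if $xs$ has smaller word length than $x$. We use three standard facts [15, Sec. 2.4], [16, Secs. 4.7 and 14.1].

- **(W1)** For a set $J$ of generators, each coset $x\langle J\rangle$ has a unique element $x'$ with no descent in $J$, called its minimal element. Word lengths add in $x'p$ for $p\in\langle J\rangle$. Consequently, if the generators in $J$ commute, the descents of $x'p$ in $J$ are exactly the generators occurring in $p$.
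- **(W2)** The descents of an element generate a finite group. In $W$ they therefore commute pairwise.
- **(W3)** $W$ is residually finite.

By (W3), fix a finite quotient $H$ of $W$ whose kernel contains no nontrivial product of at most $K_0$ elements of $P_1\cup P_2$. The subgroups above embed in $H$, and we keep their names.

**Lemma 2:** Let $X\subseteq H$ with $|X|\le K_0$. The elements of $X$ can be given labels $(\alpha,j)$ so that:

1. each left coset of $R_{\alpha j}$ contains at most one element labeled $(\alpha,j)$;
2. each left coset of $P_\alpha$ contains at most $2w$ elements whose label begins with $\alpha$.

*Proof:* We first label all of $W$. By (W2), a descent set lies in $T_1$, in $T_2$, or in some $T_{1j}\cup T_{2j}$.

If $x$ has no descent in some $T_\alpha$, choose such an $\alpha$ and label $x$ by $(\alpha,1)$. Then $x$ is minimal in $xP_\alpha$.

Otherwise, the descents of $x$ lie in $T_{1j}\cup T_{2j}$ for one $j$ and meet both parts. Write $x=yf_1f_2$, with $y$ minimal in $xU_j$ and $1\ne f_\alpha\in F_{\alpha j}$. Choose $\beta\in\{1,2\}$ such that the descents of $y$ meet at most one of the classes $T_{\beta l}$, $l\in[g]$. Label $x$ by $(\alpha,j)$, where $\alpha=3-\beta$.

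In both cases, an element labeled $(\alpha,j)$ is minimal in its coset of $R_{\alpha j}$. This proves assertion 1 in $W$.

In the second case, (W1) shows that the minimal element of $xP_\alpha$ is $yf_\beta$. Write $y=y'p$ with $y'$ minimal in $yP_\beta$. The element $p$ uses at most one class of generators, and that class is not $T_{\beta j}$. Thus the descents of $yf_\beta=y'(pf_\beta)$ in $T_\beta$ meet at most two classes, one of which is $T_{\beta j}$. The coset $xP_\alpha$ therefore leaves at most two choices for $j$, and then $w-1$ choices for $f_\alpha$. Including the first case gives at most $1+2(w-1)\le2w$ elements. This proves assertion 2 in $W$.

Now join two elements of $X$ if they share a coset of $P_1$ or $P_2$. Lift each component to $W$ along a spanning tree, writing $\tilde x$ for the lift of $x$. Suppose $x'=xp$ in $H$, with $x,x'\in X$ and $p\in P_\alpha$. Then $\tilde x'^{-1}\tilde xp$ lies in the kernel and is a product of at most $K_0$ elements of $P_1\cup P_2$. Hence $\tilde x'=\tilde xp$. Giving each $x$ the label of $\tilde x$ proves both assertions. ∎

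### C. BLOCKS AND CELLS

The sensors are the elements of $M^9$ disjoint copies of $H^u$. Thus $N=M^9|H|^u=2^{O(u)}$, and $N\le d^{C_0}$ for a constant $C_0$.

Let $\boldsymbol\alpha\in\{1,2\}^u$ and $\mathbf j\in[g]^u$. Inside each copy, we use the following names.

- A left coset of $\prod_tP_{\alpha_t}$ is a *block* of type $\boldsymbol\alpha$.
- A left coset of $\prod_tR_{\alpha_tj_t}$ is a *cell* of type $(\boldsymbol\alpha,\mathbf j)$. It belongs to the block of type $\boldsymbol\alpha$ containing it, and its *direction* is $\mathbf j$.
- A left coset of $\prod_tU_{j_t}$ is a *test set* of direction $\mathbf j$. It has $k$ elements.

A sensor lies in $2^u$ blocks, and in $g^u$ cells of each.

**Lemma 3:** For every set $X$ of at most $K$ sensors, each element can be assigned to a cell containing it, so that a cell receives at most $4^u$ elements and the cells of one block receive at most $(8w)^u$ in total.

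*Proof:* Treat the copies separately. Given a prefix $(x_1,\dots,x_{t-1})$ occurring in $X$, call a next value *common* if at least a $1/K_0$ fraction of the elements with that prefix take it. Otherwise call it *rare*. There are at most $K_0$ common values, which we label by Lemma 2. Give rare values the label $(1,1)$. The $u$ labels along $x$ form a type, and we assign $x$ to its cell of that type.

The fractions along $x$ have product $1/|X|\ge\kappa^{-u}$. So $x$ has at most $u/(g\log_2w)$ rare positions.

Fix a cell or a block. Fix also the set of rare positions, in at most $2^u$ ways. Reveal an assigned element one coordinate at a time. A rare position allows at most $w^g$ values, so all rare positions together contribute a factor at most $2^u$. By Lemma 2, a common position allows at most one value for a given cell and at most $2w$ values for a given block. The totals are $4^u$ and $4^u(2w)^u$. ∎

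### D. THE ROUTE GRAPH

The routes are the elements of $\mathbb Z_M$. A *window* $c$ is a pair $(c_0,c_1)\in\mathbb Z_M^2$ with $c_1\ne0$. Its points are $c_0+tc_1$ for $0\le t<b$, and we write $r\in c$ for these points.

Give every block $2^u$ *slots*, and make the following choices independently.

1. Each slot $q$ chooses a uniform window $c(q)$.
2. For each slot $q$ and each cell of its block, draw $n$ uniform points of $c(q)$ with replacement. Join these routes to all sensors of the cell.

This defines $G$. A sensor is *incident* to the $4^u$ slots of its blocks. It takes part in $4^ug^un=d$ draws, so its degree is at most $d$.

For a window $c$, let $J_c$ be the set of incident pairs $(i,q)$ with $c(q)=c$. Define a probability vector, depending on $c$, by

$$\nu_r=\frac12\Big(\frac{\mathbf 1_{r\in c}}b+\frac1M\Big).$$

**Lemma 4:** With probability $1-o(1)$, the graph $G$ is a $(K,d^\theta)$-expander, every $J_c$ is nonempty, and a uniform pair $(i,q)\in J_c$ satisfies

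$$\Pr\big(r\in\Gamma(i)\big)\ge\nu_r/3,\qquad\Pr\big(r,r'\in\Gamma(i)\big)\le18d^2\nu_r\nu_{r'} \tag{7}$$

for all $c$ and all $r\ne r'$.

*Proof:* *Disjoint windows.* Take $s\le K$ blocks, with $t=2^us$ slots in total. Suppose that the window of each of these slots meets the window of another. Two-coloring a spanning forest of the intersection graph gives a set of at least $t/2$ slots, each of whose windows meets that of a slot outside the set. Given the outside windows, these events are independent, and each has probability at most $tb^2/M\le1/16$. The total probability is at most $2^t16^{-t/2}=2^{-2^us}$.

There are only $2^{O(u)}$ blocks, so a union bound excludes this event for all nonempty families of at most $K$ blocks. Each such family then has a slot whose window avoids all the others. Remove its block and repeat. This selects one slot per block, with pairwise disjoint windows.

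*Distinct points.* Fix a slot and $s\le(8w)^u$ cells of its block. Each of their $sn$ draws repeats an earlier one with conditional probability at most $sn/b\le1/16$. So fewer than $sn/2$ distinct points occur with probability at most $2^{sn}16^{-sn/2}=2^{-sn}$. Since $n\ge2^u$, a union bound excludes this for all slots and all such families of cells.

*Expansion.* Let $|X|\le K$. Lemma 3 gives at least $|X|/4^u$ cells meeting $X$. They lie in at most $K$ blocks, with at most $(8w)^u$ in each. Using slots with disjoint windows, we get

$$|\Gamma(X)|\ge\frac{n|X|}{2\cdot4^u}\ge2^{(\lambda-3)u}|X|\ge d^\theta|X|.$$

*Equidistribution.* Fix an incident pair $(i,q)$ and condition on $c(q)=c$, an event of probability $p_0=1/(M(M-1))$. The draws of $i$ in slot $q$ are independent and uniform on $c$. A draw in any other slot is uniform on $\mathbb Z_M$. Two draws in one other slot take prescribed distinct values with probability at most $2/M^2$. Different slots are independent. Hence the two events in (7) have conditional probabilities at least $\nu_r$ and at most $8d^2\nu_r\nu_{r'}$, respectively.

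Consider the fraction of all incident pairs that lie in $J_c$. Consider also the fractions that lie in $J_c$ and satisfy one of the events in (7). There are at most $3M^4$ such fractions. Each is an average of $M^9$ independent variables in $[0,1]$, one for each copy of $H^u$.

By Hoeffding's inequality, all of them are within $M^{-4}/8$ of their means, except with probability at most $6M^4e^{-M/32}$. Note that $M^{-4}/8\le p_0\nu_r\nu_{r'}/2$. The three kinds of fractions are then respectively in $[p_0/2,3p_0/2]$, at least $p_0\nu_r/2$, and at most $9d^2p_0\nu_r\nu_{r'}$. Taking ratios gives (7). ∎

Fix a graph with these properties. All later arguments apply to every matrix on this one graph.

### E. REPRODUCING MEASUREMENTS ON A WINDOW

Let $\mathbf A$ be supported on $G$, with columns $\mathbf a_i$. Assume for now that its entry on every edge is nonzero. Define the quotient norm

$$\|\mathbf v\|_{\mathbf A}=\min\{\|\mathbf x\|_1:\mathbf A\mathbf x=\mathbf v\},$$

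with value $\infty$ outside the range of $\mathbf A$. The next proof rescales the matrix and bounds the off-diagonal part of its Gram matrix. This method comes from rank bounds for design matrices [17], [18].

**Lemma 5:** For each window $c$ there are a seminorm $|\mathbf v|_c=(\sum_{r\in c}e^{-t_r}v_r^2)^{1/2}$ with real $t_r$, a subspace $V_c\subseteq\mathbb R^M$ of codimension at most $72d^4$, and a set $J_c'\subseteq J_c$ such that:

1. $\|\mathbf v\|_{\mathbf A}\le\sqrt2\,|\mathbf v|_c$ for every $\mathbf v\in V_c$ supported on $c$;
2. $|J_c'|\ge(1-2d^{-2})|J_c|$ and $\sum_{(i,q)\in J_c'}|\mathbf a_i|_c^2\le2b|J_c|$.

*Proof:* Let $\mathbf a$ be the column of a uniform pair in $J_c$. For $\mathbf t\in\mathbb R^M$, put

$$\ell=d^{-2}\sum_r\nu_ra_r^2e^{-t_r},\qquad\Psi(\mathbf t)=d^{-2}\sum_r\nu_rt_r+\mathbb E\ln(1+\ell).$$

Write $t_r^-=\max\{-t_r,0\}$. A column has at most $d$ nonzero entries. So, with constants independent of $\mathbf t$,

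$$\ln(1+\ell)\ge\max_{r:a_r\ne0}t_r^--O(1)\ge\frac1d\sum_{r:a_r\ne0}t_r^--O(1).$$

By (7), $\Psi(\mathbf t)\ge\sum_r\nu_r\big(t_r/d^2+t_r^-/(3d)\big)-O(1)$. For $d>3$, this tends to infinity with $\|\mathbf t\|$. Thus $\Psi$ has a minimizer, which we fix.

For any vector $\mathbf v$, write $\tilde v_r=e^{-t_r/2}v_r$. The vanishing of $\nabla\Psi$ says that

$$\boldsymbol\Sigma=\mathbb E\,\frac{\tilde{\mathbf a}\tilde{\mathbf a}^T}{1+\ell}$$

has unit diagonal. It follows that

$$\mathbb E\frac{\ell}{1+\ell}=d^{-2},\qquad\mathbb E\frac{|\mathbf a|_c^2}{1+\ell}=b.$$

Let $J_c'$ consist of the pairs with $\ell\le1$. These identities give assertion 2.

By the Cauchy–Schwarz inequality and (7),

$$\sum_{r\ne r'}\Sigma_{rr'}^2\le18d^2\sum_{r\ne r'}\nu_r\nu_{r'}\,\mathbb E\frac{\tilde a_r^2\tilde a_{r'}^2}{(1+\ell)^2}\le18d^6\,\mathbb E\frac{\ell^2}{(1+\ell)^2}\le18d^4.$$

So at most $72d^4$ eigenvalues of $\boldsymbol\Sigma$ are below $1/2$. Let $V_c$ consist of the $\mathbf v$ for which $\tilde{\mathbf v}$ lies in the span of the other eigenvectors.

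For $\mathbf v\in V_c$, there is a $\mathbf y$ with $\boldsymbol\Sigma\mathbf y=\tilde{\mathbf v}$ and $\mathbf y^T\boldsymbol\Sigma\mathbf y\le2\|\tilde{\mathbf v}\|_2^2$. Put $f=\langle\tilde{\mathbf a},\mathbf y\rangle/(1+\ell)$. Then $\mathbf v=\mathbb E[f\mathbf a]$ expresses $\mathbf v$ as a combination of columns of $\mathbf A$. Therefore

$$\|\mathbf v\|_{\mathbf A}^2\le(\mathbb E|f|)^2\le\mathbb Ef^2\le\mathbf y^T\boldsymbol\Sigma\mathbf y\le2\|\tilde{\mathbf v}\|_2^2.$$

If $\mathbf v$ is supported on $c$, then $\|\tilde{\mathbf v}\|_2=|\mathbf v|_c$. This proves assertion 1. ∎

### F. COMPLETION OF THE PROOF

Attribute each edge of $G$ to one draw that produced it. The edge then has a slot and a direction $\mathbf j'$. Given $\mathbf j\in[g]^u$, call the edge *near* if $\mathbf j$ and $\mathbf j'$ differ in fewer than $u/h$ positions, and *far* otherwise. For uniform $\mathbf j$, a fixed edge is near with probability at most

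$$\delta=2^ug^{u/h}/g^u=(4/g)^u.$$

Let $S$ be a test set of direction $\mathbf j$. For $j\ne j'$ we have $F_{\alpha j}\subseteq U_j\cap R_{\alpha j'}$. So $S$ meets at most $kw^{-u/h}\le k/d^6$ cells of each type with a far direction. Summing over types, slots and draws shows that

$$\text{the far edges of }S\text{ end in at most }k/d^5\text{ routes}. \tag{8}$$

Likewise, $F_{\alpha j}\subseteq U_j\cap P_\alpha$, so $S$ meets at most $w^u$ blocks of each type. The number $Q$ of slots incident to $S$ therefore satisfies

$$Q\le4^uw^u\le k/d^5. \tag{9}$$

**Proof of part 2.** For each $\mathbf j$, the test sets partition the sensors. By averaging, some test set has at most $\delta\tau k$ near edges in the given subgraph. By (8), it has at most $(\delta+d^{-5})\tau k$ neighbors there. Since $\delta\le d^{\theta-1+8/m}$ and $m\ge10/\varepsilon$, the claim follows.

**Proof of part 1.** *Choice of the test set.* Let $\mathbf p_{iq}$ be the part of column $i$ on its near edges with slot $q$. This vector is supported on $c(q)$, and

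$$\mathbb E_{\mathbf j}|\mathbf p_{iq}|_{c(q)}^2\le\delta|\mathbf a_i|_{c(q)}^2.$$

Call a sensor $i$ *regular* if $(i,q)\in J'_{c(q)}$ for all its slots $q$. By Lemma 5, the fraction of irregular sensors is at most $2\cdot4^u/d^2\le1/4$. Also, the sum of $|\mathbf a_i|_{c(q)}^2$ over regular sensors and their slots is at most $2b4^uN$.

Choose $i$ and $\mathbf j$ independently and uniformly. Markov's inequality shows that

$$\sum_q|\mathbf p_{iq}|_{c(q)}^2\le8\cdot4^u\delta b \tag{10}$$

holds with probability at least $1/2$. Hence there are a direction $\mathbf j$, a test set $S$ of that direction, and a subset $S'\subseteq S$ of size at least $k/2$ whose elements all satisfy (10).

*Choice of the signal.* For $\mathbf z$ supported on $S'$, write

$$\mathbf A\mathbf z=\mathbf v_{\rm far}+\sum_q\mathbf v_q,\qquad\mathbf v_q=\sum_{i\in S'}z_i\mathbf p_{iq},$$

where $\mathbf v_{\rm far}$ is the contribution of the far edges. Let $\mathcal Z$ be the subspace on which $\mathbf v_{\rm far}=\mathbf0$ and $\mathbf v_q\in V_{c(q)}$ for all $Q$ slots. By (8) and (9), for large $u$,

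$$\dim\mathcal Z\ge k/2-k/d^5-72k/d\ge k/4.$$

Let $\mathbf z$ be a standard Gaussian vector in $\mathcal Z$. Its covariance $\boldsymbol\Pi$ is an orthogonal projection, so

$$\mathbb E\|\mathbf z\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,\dim\mathcal Z\ge k/6. \tag{11}$$

Since $\boldsymbol\Pi\preceq\mathbf I$, we also have $\mathbb E|\mathbf v_q|_{c(q)}^2\le\sum_{i\in S'}|\mathbf p_{iq}|_{c(q)}^2$. Lemma 5, the Cauchy–Schwarz inequality, (9) and (10) give

$$\mathbb E\|\mathbf A\mathbf z\|_{\mathbf A}\le\sqrt2\sum_q\mathbb E|\mathbf v_q|_{c(q)}\le4\sqrt{4^uQ\delta bk}\le16k\,2^{(9+\lambda-h)u/2}. \tag{12}$$

Now $9+\lambda-h=11+2\lambda-m\le19+(2\theta-1)m$. For large $u$, the ratio of the bounds in (12) and (11) is thus at most

$$96\cdot2^{19u/2}d^{\theta-1/2}\le d^{\theta-1/2+10/m}\le\rho,\qquad\text{where }\rho=d^{\theta-1/2+\varepsilon}.$$

Some nonzero $\mathbf z\in\mathcal Z$ therefore has $\|\mathbf A\mathbf z\|_{\mathbf A}\le\rho\|\mathbf z\|_1$. This is (4).

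*Zero entries.* An arbitrary $\mathbf A$ supported on $G$ is a limit of matrices supported on $G$ and nonzero on every edge. Normalize their pairs $(\mathbf z,\mathbf z')$ by $\|\mathbf z\|_1=1$ and pass to a convergent subsequence. The limit $\mathbf z$ is $k$-sparse and nonzero, and the limiting pair satisfies (4) for $\mathbf A$.

*Decoders.* A decoder satisfying (1) must return $\mathbf z$ on input $\mathbf A\mathbf z=\mathbf A\mathbf z'$. Applying (1) to $\mathbf z'$ gives

$$(1-\rho)\|\mathbf z\|_1\le\|\mathbf z-\mathbf z'\|_1\le C\|\mathbf z'\|_1\le C\rho\|\mathbf z\|_1.$$

Hence $C\ge\rho^{-1}-1$. This proves Theorem 3. ∎
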